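\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gp}{\mathcal{GP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hist}{\mathsf{D}}

\title{The Value of Experimenter Intuition in Functional Bayesian Optimisation, and the Cost of Conforming to It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global optimisation of a noisy functional on $L_2$ whose maximiser is a draw from an experimenter's Gaussian Process. Neither concavity nor a finite effective dimension is assumed. Suppose the experimenter's covariance has eigenvalues of order $j^{-a}$, and the objective is uniformly Gevrey of order below $(a+1)/2$, for example uniformly analytic. For $a\ge2$ we prove that the minimax cumulative regret over $T$ evaluations is $T^{(a+1)/(2a)+o(1)}$. The same holds for the RKHS ball of the squared exponential or rational quadratic covariance on $L_2$. For $1<a<2$ we locate the exponent to within $0.03$. The smoothness threshold is sharp: above Gevrey order $(a+1)/2$ the regret is $T^{1-o(1)}$. Our algorithm, which is not computationally efficient, tests some functions that are far rougher than the experimenter expects the solution to be. For the Gevrey classes with $a>3$ we prove that this is necessary. Every algorithm that tests only functions of the expected smoothness has a strictly worse exponent, as does Thompson sampling with the correct prior.
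\end{abstract}

\section{Introduction}

Many experiments are controlled by a curve, such as a furnace schedule or the outline of a wing. Trials are costly and noisy, and the set of possible curves has infinite dimension. However, the experimenter usually has some idea of what a good curve looks like. Shilton, Gupta, Rana and Venkatesh \cite{Shi} proposed to express this intuition as a Gaussian Process $\gp(0,\kappa)$ for the \emph{optimal function}, with a separate covariance $K$ to model the objective. It is natural to ask how much this intuition is worth, and how it should be used.

The algorithm of \cite{Shi} searches subspaces spanned by draws from $\gp(0,\kappa)$, building on REMBO \cite{Wan} and LineBO \cite{Kir}. Its guarantee requires the objective to depend on only finitely many linear features, and the exponent of its rate does not involve $\kappa$. This requirement already fails for blind function matching, the first experiment in that paper. Other methods search kernel expansions \cite{Vie,Sar} or Bernstein polynomials \cite{Vel}. Bounds based on maximum information gain \cite{Sri,Vak} do not apply directly, because the information gain of the squared exponential (SE) covariance on a ball of $L_2$ is linear in $T$. Priors on the optimum have also been analysed in finite dimension \cite{Hva} and in best-arm identification \cite{Hen}. We know of no earlier result that gives the optimal regret exponent as a function of $\kappa$.

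In this paper we prove three results. Let the eigenvalues of $\kappa$ be of order $j^{-a}$.
\begin{enumerate}
\item If $a\ge2$ and the objective has Gevrey order below $(a+1)/2$, the optimal regret is $T^{(a+1)/(2a)+o(1)}$. This is also the exponent for blind function matching with squared error, so allowing many local optima does not change it. For $1<a<2$ we prove only that the exponent lies between $(a+1)/(2a)$ and $3/(a+2)$.
\item Above that Gevrey order the regret is $T^{1-o(1)}$. The same is true for the RKHS ball of a Mat\'ern covariance $K$, whichever $\kappa$ of infinite rank the experimenter holds.
\item If $a>3$, then on the Gevrey classes in item 1 the optimal exponent cannot be reached by evaluating only functions about as smooth as draws from $\gp(0,\kappa)$.
\end{enumerate}

Our approach is to replace the objective locally by a polynomial and split its monomials into two groups. The few important monomials are learned near the current best candidates. The many others are almost invisible on smooth functions, but they become large on rough functions, so we learn them there.

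Several ingredients are borrowed. Localisation followed by sparse polynomial expansion is used by Cohen and DeVore \cite{Coh} to bound Kolmogorov widths. Phased elimination with optimal designs is standard for linear bandits \cite{Lat}. Our first lower bound adapts Shamir's argument for quadratics \cite{Sha}, and our second is a hidden-bump argument as in \cite{Sca}. That Thompson sampling can suffer by ignoring informative suboptimal actions is known from other settings \cite{Rus}.

\subsection{Notation}

We write $\|\cdot\|$ for the norm of $L_2(\mathbb{A})$, $\mathbb{A}=[0,1]^d$, and for Euclidean norms. The covariance $\kappa$ has finite trace, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $e_j$, and $g_j=\langle g,e_j\rangle$. For a multi-index $\alpha$ we use $|\alpha|=\sum_j\alpha_j$, $\alpha!=\prod_j\alpha_j!$ and $u^\alpha=\prod_ju_j^{\alpha_j}$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but not on $T$ or on the particular objective. We put $L=\log T$ and take $T$ large throughout.

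\section{Problem Statement}

In round $t$ an algorithm chooses $g^t\in L_2(\mathbb{A})$ and observes $y_t=f(g^t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Let $\F$ be a class of continuous functionals. A joint law of $(f,g^*)$ is \emph{admissible} if
\[
f\in\F,\qquad g^*\text{ is a global maximiser of }f,\qquad g^*\sim\gp(0,\kappa).
\]
Thus the experimenter's intuition is correct, and nothing else is known beyond $f\in\F$. The quantity of interest is
\[
R_T(\F,\kappa)=\inf_{\text{algorithms}}\ \sup_{\text{admissible laws}}\ \E\sum_{t=1}^T\big(f(g^*)-f(g^t)\big).
\]

We say that $f$ has \emph{derivative bounds} $(M_m)$ if it is infinitely differentiable on every finite-dimensional affine subspace, $|\sup f|\le M_0$, and
\[
\Big|\frac{d^m}{ds^m}f(g+sv)\Big|\le M_m\qquad\text{for all }m\ge2,\ s\in\R,\ g\in L_2(\mathbb A),\ \|v\|=1.
\]
Since first derivatives vanish at a maximiser, this implies
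\begin{equation}\label{eq:quad}
0\le f(g^*)-f(g)\le\tfrac12M_2\|g-g^*\|^2 .
\end{equation}

\begin{definition}
A class is \emph{$a$-smooth} if its members have common derivative bounds with $M_m^{1/m}=o(m^{(a+1)/2})$.
\end{definition}

We consider two kinds of class. The first is the Gevrey class $\G_\gamma$, given by $M_m=B^{m+1}(m!)^\gamma$ for fixed $B>0$ and $\gamma\ge1$. It is $a$-smooth when $\gamma<(a+1)/2$. The analytic class $\G_1$ is therefore $a$-smooth for every $a>1$.

The second is the unit ball $\F_K$ of the reproducing kernel Hilbert space (RKHS) of a covariance $K$ on $L_2(\mathbb A)$. This replaces the assumption $f\sim\gp(0,K)$ of \cite{Shi}. For the covariances below, a draw from $\gp(0,K)$ is almost surely unbounded on any given ball and so has no maximiser. We also omit the norm constraint on $g$ used in \cite{Shi}.

\section{Background}

\subsection{Covariances on Function Space}

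As in \cite{Shi}, $K$ depends on $L_2$ distance. By Schoenberg's theorem \cite{Sch}, every continuous covariance of this kind is, up to scaling and an additive constant,
\[
K(g,g')=\int e^{-s\|g-g'\|^2/2}\,\mu(ds)
\]
for a probability measure $\mu$ on $(0,\infty)$. We summarise the two covariances by
\[
\psi_K(s)=-\log\mu([s,\infty)),\qquad \Phi_\kappa(s)=\tfrac12\sum_j\log(1+s\lambda_j).
\]
For the SE covariance $\psi_K$ is eventually infinite. For the rational quadratic covariance $\psi_K(s)\asymp s$, and for Mat\'ern covariances $\psi_K(s)\asymp\log s$. If $\lambda_j\asymp j^{-a}$ then $\Phi_\kappa(s)\asymp s^{1/a}$.

Suppose $\mu$ has all moments. The reproducing property for derivatives along a line shows that $\F_K$ has derivative bounds
\begin{equation}\label{eq:rkhs}
M_0=1,\qquad M_m^2=(2m-1)!!\int s^m\mu(ds).
\end{equation}
If $\psi_K(s)/s^{1/a}\to\infty$ then $\int\exp(As^{1/a})\mu(ds)<\infty$ for every $A>0$. As $s^m\le(am/A)^{am}\exp(As^{1/a})$, the class $\F_K$ is then $a$-smooth.

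\subsection{Standard Tools}

\paragraph{Median of means \cite{Lug}.} Take $n\ge C\log(1/\delta)$ independent copies of a variable with variance at most $v$. The median-of-means estimate \emph{at level $\delta$} is within $C\sqrt{v\log(1/\delta)/n}$ of the mean with probability at least $1-\delta$.

\paragraph{Optimal design \cite[Chapter 21]{Lat}.} Take finitely many vectors $\phi(x)\in\R^\ell$. By the Kiefer--Wolfowitz theorem there is a distribution $\pi$, supported on at most $\ell^2$ points, with the following property. The matrix $G=\sum_x\pi(x)\phi(x)\phi(x)^{\rm T}$ is invertible on the span of the vectors, and $\phi(x)^{\rm T}G^{-1}\phi(x)\le\ell$ for every $x$.

\paragraph{Gaussian inequalities \cite{Bog}.} For a standard Gaussian vector $z$, the monic Hermite polynomials $H_\alpha(z)$ are orthogonal with $\E H_\alpha^2=\alpha!$. A polynomial $W(z)$ of degree at most $N$ satisfies $(\E W^4)^{1/2}\le3^N\E W^2$ (hypercontractivity). If $\theta$ has independent Gaussian coordinates with variances at most $v$, and $p$ is smooth and positive, then the log-Sobolev inequality states that
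\[
\E[p\log p]-\E p\,\log\E p\le\tfrac v2\,\E\big[\|\nabla p\|^2/p\big].
\]

\paragraph{Coefficient extraction.} Let $\rho$ be uniform on $[-1,1]$. For $m<N$ there is a polynomial $q_m$, with $|q_m|\le C^N$ on $[-1,1]$, such that $\E[q_m(\rho)h(\rho)]$ is the coefficient of $\rho^m$ in $h$ whenever $\deg h<N$. Indeed, take $q_m=\sum_{k<N}(2k+1)P_{k,m}P_k$, where $P_k$ is the Legendre polynomial and $P_{k,m}$ is its $m$th coefficient.

\section{Method}

Assume that $\lambda_j\le Cj^{-a}$ with $a>1$, and that $\F$ is $a$-smooth. Fix a small $\eta>0$ with $\eta<a-1$, and also $2\eta<a-2$ if $a>2$. Let $D$ be a power of two with
\[
D\asymp T^{1/(2a)}\quad(a>2),\qquad\qquad D\asymp T^{1/(a+2)}\quad(a\le2).
\]
All evaluations lie in $V=\operatorname{span}(e_j:j<D)$.

\subsection{Modelling the Objective}

For a large constant $C_1$, define the set of plausible solutions
\[
\mathbb B=\Big\{\sum_jg_je_j:\ \sum_{n\le j<2n}g_j^2\le C_1n^{-a}(n+L)\ \text{ for }n=1,2,4,\ldots\Big\}.
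\]
The candidate set $X$ is a maximal $1/T$-separated subset of $\mathbb B\cap V$. Points of $\mathbb B$ have $\|g\|^2\le CL$, so $\log|X|\le CDL$.

Choose an integer $N\to\infty$ and a radius $r$ with
\begin{equation}\label{eq:N}
N=o(L),\qquad r=N^{(1-a)/2},\qquad M_Nr^N/N!\le T^{-3}.
\end{equation}
To see that this is possible, note that $M_Nr^N/N!\le(eM_N^{1/N}N^{-(a+1)/2})^N$ and that the base tends to zero. The last condition therefore holds eventually for $N=\lceil\vartheta L\rceil$ with any fixed $\vartheta>0$, and we let $\vartheta$ decrease slowly to zero.

For a large constant $C_2$, let $J$ be the least power of two with $J^a\ge C_2LN^{a-1}$. Then $N\le J=o(L)$, so \emph{all factors $C^N$ and $C^J$ are $T^{o(1)}$}. Group the coordinates of $V$ into blocks. Block $0$ is $\{j<J\}$, and block $i\ge1$ is $\{2^{i-1}J\le j<2^iJ\}$. Let $u_{(i)}$ be the part of $u$ in block $i$. Give each coordinate in block $i$ the weight $w_j=2^i$, and each monomial the weight $w(\alpha)=\prod_jw_j^{\alpha_j}$.

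Lemma \ref{lem:cells} in the supplementary material partitions $X$ into $T^{o(1)}$ \emph{cells}. Each cell has a centre $b\in V$, and each of its points can be written as $g=b+ru$ with
\begin{equation}\label{eq:u}
\|u\|\le1,\qquad\|u_{(i)}\|^2\le2^{(1-a)i}\quad\text{for all }i.
\end{equation}
In a given cell, let $p(u)=\sum_{|\alpha|<N}p_\alpha u^\alpha$ be the Taylor polynomial of $u\mapsto f(b+ru)$ on $V$. By \eqref{eq:N},
\begin{equation}\label{eq:taylor}
|f(b+ru)-p(u)|\le T^{-3}\|u\|^N\qquad\text{for all }u\in V.
\end{equation}
All multi-indices below have $|\alpha|<N$. For a set $A$ of them, put $p^A(u)=\sum_{\alpha\in A}p_\alpha u^\alpha$.

\subsection{The Algorithm}

A \emph{probe} of a cell is an evaluation at $b+r\rho\xi$. Here $\rho$ is uniform on $[-1,1]$, $z$ is an independent standard Gaussian vector in $V$, and
\[
\xi_j=\sqrt{\tau_j}\,z_j,\qquad\tau_j=w_j^{-1-\eta}/J .
\]
The variances of $\xi$ decay like $j^{-1-\eta}$, so a probe is much rougher than a draw from $\gp(0,\kappa)$. A probe with outcome $y$ gives the estimate $yW_u^A$ of $p^A(u)$, for all $u$ at once, where
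\[
W_u^A=\sum_{\alpha\in A}q_{|\alpha|}(\rho)\,H_\alpha(z)\,\frac{u^\alpha}{\alpha!\,\tau^{\alpha/2}} .
\]
Estimates from several probes are combined by median of means.

\paragraph{Algorithm 1 (for $a>2$).} Put $A=\{\alpha:w(\alpha)>D\}$. For $g=b+ru$ in a cell, let $\phi(g)=(u^\alpha)_{w(\alpha)\le D}$. Set
\[
n=\lceil D^{a+1}\rceil,\qquad\Delta_k=T^{2\eta}\big(D^{1-a}+D2^{-k/2}\big).
\]
Initially all of $X$ is active. Run phases $k=1,2,\ldots$ until the budget is spent. In each phase, perform steps 1--3 in every cell that has an active point, and then perform step 4.
\begin{enumerate}
\item Find an optimal design $(\pi,G)$ for the vectors $\phi(g)$ of the active points in the cell. Evaluate each support point $x$ exactly $\lceil2^k\pi(x)\rceil$ times. Let $\bar y(x)$ be the average outcome.
\item Make $n$ fresh probes. Estimate $p^A$ at every active point $g$ at level $T^{-3}/|X|$, giving $\hat h(g)$. Also estimate it at every support point $x$ at level $T^{-5}$, giving $\tilde h(x)$.
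\item For each active $g$ in the cell, set
\[
\hat f(g)=\hat h(g)+\sum_x\pi(x)\,\phi(g)^{\rm T}G^{-1}\phi(x)\,\big(\bar y(x)-\tilde h(x)\big).
\]
\item Deactivate each $g$ for which $\hat f(g)$ is more than $2\Delta_k$ below the largest value of $\hat f$ over all active points.
\end{enumerate}
The reason for two levels in step 2 is that step 3 can amplify errors at the support points by about $\sqrt D$. These points are few and are fixed before the probes are drawn, so $\tilde h$ is more accurate than $\hat h$ by the same factor.

\paragraph{Algorithm 2 (for $1<a\le2$).} Put $A=\{\alpha:w(\alpha)\le D^2\}$. Make $D^3$ probes in each cell, and estimate $p^A$ at every point of $X$ at level $T^{-3}/|X|$. Evaluate the point with the largest estimate in all remaining rounds.

\medskip
Both algorithms enumerate $X$. Our guarantees concern regret, and we make no claim about running time.

\section{Convergence Analysis}

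The proofs of the three theorems are in the supplementary material.

\subsection{The Optimal Exponent}

\begin{theorem}\label{thm:main}
Let $\lambda_j\asymp j^{-a}$ with $a>1$. Let $\F$ be either $\G_\gamma$ with $\gamma<(a+1)/2$, or $\F_K$ with $\psi_K(s)/s^{1/a}\to\infty$. Then
\[
c\,T^{\frac{a+1}{2a}}\ \le\ R_T(\F,\kappa)\ \le\
\begin{cases}T^{\frac{a+1}{2a}+o(1)},&a\ge2,\\[2pt] T^{\frac3{a+2}+o(1)},&1<a<2.\end{cases}
\]
The upper bounds hold for every $a$-smooth class and need only $\lambda_j\le Cj^{-a}$.
\end{theorem}

A Mat\'ern covariance $\kappa$ of smoothness $\nu$ has $a=1+2\nu/d$. For $\nu\ge d/2$ the optimal exponent is therefore $(\nu+d)/(2\nu+d)$. This equals the familiar exponent for optimising a single Mat\'ern-smooth function of $d$ variables \cite{Sca,Vak}, although here we search over all functions of $d$ variables. The Mat\'ern-$1/2$ and Mat\'ern-$3/2$ beliefs on $[0,1]$ used in \cite{Shi} give $3/4$ and $5/8$. For an SE belief we may take $a$ arbitrarily large in the upper bound, which gives $T^{1/2+o(1)}$.

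\subsection{When Intuition Is Not Enough}

\begin{theorem}\label{thm:rough}
If $\kappa\ne0$ and $\psi_K(s)=o(\Phi_\kappa(s))$ as $s\to\infty$, then $R_T(\F_K,\kappa)=T^{1-o(1)}$. This includes every Mat\'ern $K$ combined with every $\kappa$ of infinite rank. Likewise, if $\lambda_j\asymp j^{-a}$ and $\gamma>(a+1)/2$, then $R_T(\G_\gamma,\kappa)=T^{1-o(1)}$.
\end{theorem}

For $\lambda_j\asymp j^{-a}$, the two theorems thus compare the two covariances directly. Average regret decays polynomially if $\psi_K/\Phi_\kappa\to\infty$, and does not if $\psi_K/\Phi_\kappa\to0$. Table \ref{tab} lists the common cases.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Belief $\kappa$ & $K$ SE or rational quadratic & $K$ Mat\'ern\\ \hline
SE & $\frac12$ & $1$\\ \hline
Mat\'ern, $\nu\ge d/2$ & $\frac{\nu+d}{2\nu+d}$ & $1$\\ \hline
Mat\'ern, $\nu<d/2$ & between $\frac{\nu+d}{2\nu+d}$ and $\frac{3d}{2\nu+3d}$ & $1$\\ \hline
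\end{tabular}
\caption{Exponent of $T$ in $R_T(\F_K,\kappa)$.}\label{tab}
\end{table}

\subsection{The Cost of Conforming}

The obvious use of intuition is to try functions that resemble the expected solution. We formalise this as follows.

\begin{definition}
For $\Lambda\ge1$, an algorithm is \emph{$\Lambda$-conforming} if every function $g$ that it evaluates satisfies $\sum_{j\ge n}g_j^2\le\Lambda n^{1-a}$ for all $n\ge1$.
\end{definition}

Every member of $\mathbb B$ meets this condition with $\Lambda=C\log T$. So does a draw from $\gp(0,\kappa)$, with probability at least $1-T^{-2}$.

\begin{theorem}\label{thm:conform}
Let $\lambda_j\asymp j^{-a}$ with $a>1$, and let $\gamma\ge1$. For each large $T$ there is an admissible law, supported on concave quadratics in $\G_\gamma$, under which every $\Lambda$-conforming algorithm with $\Lambda=T^{o(1)}$ has expected regret at least
\[
c\,\Lambda^{-1}\,T^{\frac{2a+4}{4a+3}} .
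\]
Thompson sampling with this law as its prior has expected regret at least $c\,T^{\frac{2a+4}{4a+3}}/\log T$.
\end{theorem}

The difference between this exponent and that of Theorem \ref{thm:main} is
\[
\frac{2a+4}{4a+3}-\frac{a+1}{2a}=\frac{a-3}{2a(4a+3)} .
\]
So for $a>3$ and $\gamma<(a+1)/2$, conforming algorithms lose a small but positive power of $T$ on $\G_\gamma$. This includes the Mat\'ern-$3/2$ belief on $[0,1]$. To attain the optimal exponent, one must evaluate functions that the experimenter correctly regards as far too rough to be the solution.

\section{Conclusion}

We have shown that a Gaussian Process belief about the solution can replace the assumption of finite effective dimension. For eigenvalue decay $j^{-a}$ with $a\ge2$, and objectives below a sharp Gevrey threshold, the optimal regret exponent is $(a+1)/(2a)$. For the Gevrey classes with $a>3$, attaining it requires experiments that contradict the belief. We have not determined the exact exponent for $1<a<2$, the behaviour at $\gamma=(a+1)/2$, or the best exponent among conforming algorithms. Whether a computationally efficient algorithm can attain our rates is also open.

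\section{Supplementary: Proof of Theorem \ref{thm:main}, Upper Bound}

Three lemmas describe the cells, the local polynomials and the probes. We then apply them to the two algorithms.

\begin{lemma}\label{lem:cells}
We have $\Pr(g^*\notin\mathbb B)\le T^{-2}$. If $g^*\in\mathbb B$ then $\max_Xf\ge f(g^*)-CD^{1-a}$. The set $X$ can be partitioned into $C^J$ cells that satisfy \eqref{eq:u} and whose centres have $\|b\|^2\le CL$.
\end{lemma}

\begin{proof}
A $\chi^2_n$ variable exceeds $2n+3x$ with probability at most $e^{-x}$. Take $x=n+2L$ and sum over $n=1,2,4,\ldots$ to obtain the first claim.

If $g^*\in\mathbb B$, its projection onto $V$ lies in $\mathbb B\cap V$. Since $D\ge L$, this projection is within squared distance $CD^{1-a}$ of $g^*$. It is also within $1/T$ of $X$. The second claim follows from \eqref{eq:quad}.

We take the centres in block $0$. Let $g\in X$, $i\ge1$ and $n=2^{i-1}J$. Since $n+L\le2nL/J$,
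\[
\|g_{(i)}\|^2/r^2\le2C_1(L/J)\,n^{1-a}N^{a-1}\le(2^aC_1/C_2)\,2^{(1-a)i}.
\]
For large $C_2$ this gives the block bounds in \eqref{eq:u} for $i\ge1$, with sum at most $1/2$.

Block $0$ consists of the ranges $n\le j<2n$ with $n=2^{-i}J$, $i\ge1$. On such a range $g$ lies in an $n$-dimensional ball of squared radius $2C_1Ln^{-a}\le Cr^22^{ai}$. Cover this ball by $\exp(Cin)$ balls of radius $2^{-i}r$. The product of these covers has at most $\exp(CJ\sum_ii2^{-i})\le C^J$ elements, and squared radius at most $r^2/3$. Assign each $g$ to one element that covers $g_{(0)}$.
\end{proof}

Until the last paragraph of this section we condition on $(f,g^*)$ with $g^*\in\mathbb B$. By \eqref{eq:quad}, $|f(b+ru)|\le C(L+\|u\|^2)$. By \eqref{eq:taylor}, $|p|\le CL$ on the unit ball of $V$.

\begin{lemma}\label{lem:poly}
The number $\ell$ of multi-indices with $w(\alpha)\le D$ is at most $D^{1+\eta}T^{o(1)}$. Moreover, if $u$ satisfies \eqref{eq:u}, then
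\[
\Big|\sum_{w(\alpha)>D^2}p_\alpha u^\alpha\Big|\le D^{1-a+\eta}\,T^{o(1)} .
\]
\end{lemma}

\begin{proof}
Block $i$ has at most $2^iJ$ coordinates, so $\sum_jw_j^{-1-\eta}\le CJ$. Hence
\[
\ell\le D^{1+\eta}2^N\sum_\alpha2^{-|\alpha|}w(\alpha)^{-1-\eta}
\le D^{1+\eta}2^N\prod_j\big(1-\tfrac12w_j^{-1-\eta}\big)^{-1}\le D^{1+\eta}C^J .
\]

For complex $\zeta$ put $u(\zeta)=\sum_i\zeta^iu_{(i)}$. The coefficient of $\zeta^k$ in $p(u(\zeta))$ is $\sum_{w(\alpha)=2^k}p_\alpha u^\alpha$. On the circle $|\zeta|=2^{(a-1-\eta)/2}$, the real and imaginary parts $v_1,v_2$ of $u(\zeta)$ have norm at most $C_3=(\sum_{i\ge0}2^{-\eta i})^{1/2}$.

The polynomial $(s_1,s_2)\mapsto p((s_1v_1+s_2v_2)/(2C_3))$ is bounded by $CL$ on $[-1,1]^2$. Coefficient extraction in each variable bounds its coefficients by $C^NL$. Evaluating it at $(2C_3,2C_3\sqrt{-1})$ gives $|p(u(\zeta))|\le C^NL$ on the circle. By Cauchy's estimate, the coefficient of $\zeta^k$ has modulus at most $C^NL\,2^{-k(a-1-\eta)/2}$. Sum over $2^k>D^2$.
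\end{proof}

\begin{lemma}\label{lem:probe}
Let $u$ satisfy \eqref{eq:u}, and put $v_A=\max_{\alpha\in A}w(\alpha)^{2-a+2\eta}$. Suppose $\delta\le1/2$ and $C\log(1/\delta)\le n\le T$. With probability at least $1-\delta$, the estimate of $p^A(u)$ from $n$ probes at level $\delta$ has error at most
\[
T^{o(1)}\sqrt{v_A\log(1/\delta)/n}.
\]
\end{lemma}

\begin{proof}
Write $W=W_u^A$. Averaging $q_m(\rho)p(\rho\xi)$ over $\rho$ gives the part of $p(\xi)$ that is homogeneous of degree $m$. If $|\alpha'|=|\alpha|$, then $\E[z^{\alpha'}H_\alpha(z)]$ equals $\alpha!$ when $\alpha'=\alpha$ and is zero otherwise. Therefore
\begin{equation}\label{eq:unbiased}
\E[p(\rho\xi)W]=p^A(u).
\end{equation}

For every fixed $\rho$, orthogonality gives
\[
\E_zW^2\le C^N\sum_{\alpha\in A}\frac{u^{2\alpha}}{\alpha!\,\tau^\alpha}
\le C^Nv_A\exp\Big(\sum_j\frac{u_j^2}{\tau_j}\,w_j^{a-2-2\eta}\Big).
\]
By \eqref{eq:u}, block $i$ contributes at most $J2^{-\eta i}$ to the last sum. Thus $\E_zW^2\le C^Jv_A$.

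The outcome of a probe satisfies $\E y^4\le CL^4$. Cauchy--Schwarz and hypercontractivity now give $\E(yW)^2\le T^{o(1)}v_A$.

It remains to bound the bias. Since $J\tau_j\le1$ and $\sum_jJ\tau_j\le CJ$, we have $\E\exp(J\|\xi\|^2/4)\le C^J$. As $N\le J$, this implies $\E\|\xi\|^{2N}\le C^J$. By \eqref{eq:taylor}, \eqref{eq:unbiased} and Cauchy--Schwarz,
\[
|\E[yW]-p^A(u)|\le T^{-3+o(1)}\sqrt{v_A}.
\]
This is smaller than the claimed error, and the median-of-means bound completes the proof.
\end{proof}

\paragraph{The case $a\le2$.} Here $v_A\le D^{4-2a+4\eta}$ and $\log(1/\delta)\le CDL$. By Lemma \ref{lem:probe} and a union bound, with probability at least $1-T^{-3}$ all estimates of $p^A$ on $X$ have error at most $D^{1-a+2\eta}T^{o(1)}$. By Lemma \ref{lem:poly} and \eqref{eq:taylor}, they estimate $f$ to the same order. Each probe has expected regret at most $CL$. With Lemma \ref{lem:cells}, the contribution of this event to the expected regret is at most
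\[
T^{o(1)}\big(D^3+TD^{1-a+2\eta}\big)\le T^{\frac3{a+2}+2\eta+o(1)} .
\]
At $a=2$ we have $3/(a+2)=(a+1)/(2a)$.

\paragraph{The case $a>2$.} Now $v_A\le D^{2-a+2\eta}$. Condition on the history before phase $k$, which fixes the active points and the designs. Outside an event of probability $T^{-3+o(1)}$, Lemma \ref{lem:probe} gives
\begin{equation}\label{eq:two}
|\hat h-p^A|\le D^{1-a+\eta}T^{o(1)},\qquad|\tilde h-p^A|\le D^{\frac12-a+\eta}T^{o(1)}
\end{equation}
at all active points and all support points respectively.

Put $\omega(g,x)=\phi(g)^{\rm T}G^{-1}\phi(x)$. Then $\sum_x\pi(x)\omega(g,x)^2\le\ell$. The weights $\pi(x)\omega(g,x)$ reproduce every linear function of $\phi$ at the active points of the cell, and in particular they reproduce $p-p^A$. Hence $\hat f(g)-f(g)$ is a sum of four terms.
\begin{enumerate}
\item The error of $\hat h(g)$ is bounded in \eqref{eq:two}.
\item The weighted errors of $\tilde h$ total at most $\sqrt\ell\,D^{\frac12-a+\eta}T^{o(1)}\le D^{1-a+3\eta/2}T^{o(1)}$, by Cauchy--Schwarz and Lemma \ref{lem:poly}.
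\item The Taylor remainders total at most $(1+\sqrt\ell)T^{-3}$.
\item The noise in $\bar y$ contributes a centred Gaussian with variance at most $\sigma^2\ell2^{-k}$. With probability at least $1-T^{-3}$, its modulus is at most $C\sqrt{\ell DL2^{-k}}$ for all active $g$.
\end{enumerate}
Thus $|\hat f-f|\le\Delta_k$ on the active set.

Phase $k$ uses at least $2^k$ evaluations, so every phase that starts has $2^k\le2T$. The bounds above therefore hold in all completed phases with probability at least $1-T^{-2}$. On this event a maximiser of $f$ on $X$ is never deactivated, and every survivor of phase $k$ is within $4\Delta_k$ of $\max_Xf$.

In each cell, phase $k$ makes $n$ probes and at most $2^k+\ell^2$ other evaluations. Each has expected regret at most $CL$. For $k\ge2$, each evaluation in step 1 also has regret at most $4\Delta_{k-1}+CD^{1-a}$. Since $\ell^2\le n$ and there are $T^{o(1)}$ cells, the contribution to the expected regret is at most
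\[
T^{o(1)}\sum_{2^k\le2T}\big(n+2^k\Delta_{k-1}\big)
\le T^{2\eta+o(1)}\big(D^{a+1}+TD^{1-a}+D\sqrt T\big)=T^{\frac{a+1}{2a}+2\eta+o(1)} .
\]

\paragraph{Exceptional events.} In both cases the excluded events, including $g^*\notin\mathbb B$, have probability $O(T^{-2})$. By \eqref{eq:quad}, the regret of each round has second moment $O(L^2)$. By Cauchy--Schwarz these events contribute $O(L)$ in total. Since $\eta$ can be arbitrarily small, the upper bounds follow. \qed

\section{Supplementary: Proof of Theorem \ref{thm:main}, Lower Bound}

Let $\Hist$ be the full history, including the internal randomness of the algorithm, and let $I$ denote mutual information. The use of the log-Sobolev inequality below follows \cite{Ara}.

\begin{lemma}\label{lem:info}
Let the objective $f_\theta$ depend smoothly on a finite vector $\theta$ of independent Gaussians with variances at most $v$. Then
\[
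I(\theta;\Hist)\le\frac v{2\sigma^2}\,\E\sum_{t=1}^T\|\nabla_\theta f_\theta(g^t)\|^2 .
\]
Suppose an event determined by $(\theta,\Hist)$ has prior probability at most $e^{-m}$ for each fixed value of $\Hist$. Then its probability is at most $(I(\theta;\Hist)+\log2)/m$. Both statements also hold conditionally on further parameters independent of $\theta$.
\end{lemma}

\begin{proof}
Apply the log-Sobolev inequality to the likelihood $\theta\mapsto p(\Hist\mid\theta)$ and integrate over $\Hist$. This gives $I(\theta;\Hist)\le\frac v2\E\|\nabla_\theta\log p\|^2$. The score is $\sigma^{-2}\sum_t\epsilon_t\nabla_\theta f_\theta(g^t)$, whose terms are orthogonal martingale differences. This proves the first statement. The second is Fano's inequality, obtained by applying data processing to the indicator of the event.
\end{proof}

We also use a small-ball bound. If $\theta\in\R^m$ has independent Gaussian coordinates with variances at least $v$, then multiplying its maximal density by the volume of a ball gives
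\begin{equation}\label{eq:ball}
\Pr\big(\|\theta-x\|^2\le e^{-3}mv\big)\le e^{-m}\qquad\text{for every }x\in\R^m.
\end{equation}

Take $f(g)=\varphi(g-g^*)$. For $\G_\gamma$ let $\varphi(u)=-c\|u\|^2$, and for $\F_K$ let $\varphi(u)=K(u,0)$. Both laws are admissible, and $\varphi(0)-\varphi(u)\ge c\min(1,\|u\|^2)$. A gradient step of length $\|\nabla\varphi\|/M_2$ gains at least $\|\nabla\varphi\|^2/(2M_2)$, so
\[
\|\nabla\varphi(u)\|^2\le2M_2\big(\varphi(0)-\varphi(u)\big).
\]

Let $D\asymp T^{1/(2a)}$, $\lambda=D^{-a}$ and $\theta=(g^*_j)_{D\le j<2D}$, and condition on the other coordinates. Let $R$ be the expected regret. By Lemma \ref{lem:info}, the conditional information about $\theta$ is at most $C\lambda R$.

Suppose $R\le c_0D/\lambda$ for a small constant $c_0$. By Lemma \ref{lem:info} and \eqref{eq:ball}, in each round $\|g^t-g^*\|^2\ge cD\lambda$ with probability at least $1/2$. So in all cases
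\[
R\ge c\min(D/\lambda,\,TD\lambda)\ge c\,T^{(a+1)/(2a)} .\tag*{$\square$}
\]

For the entry $1/2$ in Table \ref{tab}, keep $D$ fixed and large and multiply $\varphi$ by $T^{-1/2}$. The information is then at most $CR/\sqrt T$, and the same argument gives $R\ge c\sqrt T$.

\section{Supplementary: Proof of Theorem \ref{thm:rough}}

Choose $s$ with $\Phi_\kappa(s)=2L$. Then $s\to\infty$, and $\varepsilon=e^{-\psi_K(s)/2}=T^{-o(1)}$. Define
\[
K_s(g,g')=\int_{[s,\infty)}e^{-s'\|g-g'\|^2/2}\mu(ds'),\qquad f=K_s(\cdot,g^*)/\varepsilon .
\]
The function $f$ has norm one in the RKHS of $K_s$. As $K-K_s$ is positive semidefinite, $f\in\F_K$. Also $f(g^*)=\varepsilon$ and $0\le f(g)\le\varepsilon e^{-s\|g-g^*\|^2/2}$, so the law is admissible. For each fixed $g$, Gaussian integration gives
\[
\E f(g)\le\varepsilon\prod_j(1+s\lambda_j)^{-1/2}=\varepsilon T^{-2}.
\]

Let $P$ be the joint law of $(g^*,\Hist)$, and let $P_0$ be the joint law when the algorithm receives pure noise. Under $P_0$ the queries are independent of $g^*$, so $\E_0f(g^t)\le\varepsilon T^{-2}$. Since $0\le f\le1$,
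\[
{\rm KL}(P_0\|P)=\frac1{2\sigma^2}\sum_t\E_0f(g^t)^2\le\frac1{2\sigma^2T}.
\]
Pinsker's inequality gives $\E f(g^t)=o(\varepsilon)$ under $P$, uniformly in $t$. The regret is therefore $(1-o(1))T\varepsilon=T^{1-o(1)}$. If $\kappa$ has infinite rank then $\Phi_\kappa(s)/\log s\to\infty$, which covers Mat\'ern $K$.

For $\G_\gamma$, pick $\gamma'\in((a+1)/2,\gamma)$ and define $\mu$ by $\psi_K(s)=s^{1/(2\gamma'-1)}$. This is $o(s^{1/a})$. The moments of $\mu$ are $\Gamma(1+(2\gamma'-1)m)$, so \eqref{eq:rkhs} gives $M_m\le C^m(m!)^{\gamma'}$. A fixed small multiple of $f$ thus lies in $\G_\gamma$, and the argument above applies to it.

In every case, evaluating $0$ in all rounds has regret $O(T)$. \qed

\section{Supplementary: Proof of Theorem \ref{thm:conform}}

The hard objective is a narrow ridge of unknown orientation. We show that a conforming algorithm with low regret cannot learn the orientation, and consequently cannot locate the maximum along the ridge.

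\paragraph{The instance.} Let $D\asymp T^{2/(4a+3)}$ be even, and put $\lambda=D^{-a}$ and $\delta=D^{-1/2}$. For a function $g$ write $x=(g_j)_{D\le j<2D}$ and $z=(g_j)_{2D\le j<3D}$. Define $x^*,z^*$ and $x_t,z_t$ in the same way from $g^*$ and $g^t$. Let $\Theta$ be a $D\times D$ matrix of independent $\mathcal N(0,1/D)$ entries, independent of $g^*$. For a small constant $\beta>0$ set
\[
f(g)=-\beta\Big(\|z-z^*-\Theta(x-x^*)\|^2+\delta\|x\|^2-2\delta\langle x,x^*\rangle\Big).
\]
This is concave and is maximised at $g^*$. With $d_t=z_t-z^*-\Theta(x_t-x^*)$, the regret in round $t$ is
\[
\beta\big(\|d_t\|^2+\delta\|x_t-x^*\|^2\big).
\]

With probability at least $1-e^{-cD}$ we have $\|\Theta\|_{\rm op}\le3$ and $\|x^*\|^2\le CD\lambda$, and then $f\in\G_\gamma$. Off this event we replace $f$ by zero, which gives an admissible law. A conforming algorithm has $\|x_t\|^2+\|z_t\|^2\le\Lambda D\lambda$, so the replacement changes its expected regret by $o(1)$. It therefore suffices to bound the expected regret $R$ under the unmodified law. Suppose that
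\begin{equation}\label{eq:low}
R\le c_0D^2/(\Lambda\lambda)
\end{equation}
for a small constant $c_0$.

\paragraph{Step 1: many directions are barely explored.} We have $\nabla_\Theta f(g^t)=2\beta d_t(x_t-x^*)^{\rm T}$. Also $\|x_t-x^*\|^2\le C\Lambda D\lambda$ outside the exponentially unlikely event above. Lemma \ref{lem:info} with $v=1/D$ gives
\[
I(\Theta;\Hist\mid g^*)\le C\Lambda\lambda R+1\le Cc_0D^2+1 .
\]

Let $S'=\sum_t(x_t-x^*)(x_t-x^*)^{\rm T}$. Let $s$ be its $(D/2)$th largest eigenvalue, and let $\Pi$ project onto its leading $D/2$ eigenvectors. Let $\hat\Theta$ be a least-squares fit of $z_t-z^*$ on $x_t-x^*$. All of these are functions of $(\Hist,g^*)$. By Pythagoras' theorem,
\[
\sum_t\|d_t\|^2\ge\operatorname{tr}\big((\Theta-\hat\Theta)S'(\Theta-\hat\Theta)^{\rm T}\big)\ge s\,\|(\Theta-\hat\Theta)\Pi\|_{\rm F}^2 .
\]

For fixed $\Pi$, the matrix $\Theta\Pi$ has $D^2/2$ independent Gaussian coordinates of variance $1/D$. By \eqref{eq:ball} and Lemma \ref{lem:info}, if $c_0$ is small then $\|(\Theta-\hat\Theta)\Pi\|_{\rm F}^2\ge e^{-3}D/2$ with probability at least $3/4$. By Markov's inequality, $\sum_t\|d_t\|^2\le4R/\beta$ with probability at least $3/4$. Hence, with probability at least $1/2$,
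\[
s\le CR/D\le CD/\lambda .
\]
The matrix $S=\sum_tx_tx_t^{\rm T}$ differs from $S'$ by a matrix of rank at most two. On the same event, interlacing shows that $S$ has at least $D/2-2$ eigenvalues that are at most $CD/\lambda$.

\paragraph{Step 2: the maximiser remains uncertain.} Now condition instead on $\Theta$ and on $z^*-\Theta x^*$. The conditional law of $x^*$ is Gaussian with precision $\Sigma_x^{-1}+\Theta^{\rm T}\Sigma_z^{-1}\Theta$, where $\Sigma_x,\Sigma_z$ are the prior covariances of $x^*,z^*$. Each observation is a known quantity plus $2\beta\delta\langle x_t,x^*\rangle+\epsilon_t$. Given $\Hist$ as well, $x^*$ is therefore Gaussian with precision
\[
\Sigma_x^{-1}+\Theta^{\rm T}\Sigma_z^{-1}\Theta+4\beta^2\sigma^{-2}\delta^2S .
\]

When $\|\Theta\|_{\rm op}\le3$, the first two terms have norm at most $C/\lambda$. Since $\delta^2=1/D$, Step 1 shows that with probability at least $1/3$ this precision has at least $D/2-2$ eigenvalues that are at most $C/\lambda$. The posterior covariance thus has expected trace at least $cD\lambda$.

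Each $x_t$ is a function of $\Hist$, so $\E\|x_t-x^*\|^2\ge cD\lambda$. This gives $R\ge cT\delta D\lambda$. Allowing for the possibility that \eqref{eq:low} fails, we conclude that
\[
R\ge c\min\big(D^{a+2}/\Lambda,\ TD^{1/2-a}\big)\ge c\,\Lambda^{-1}T^{\frac{2a+4}{4a+3}} .
\]

\paragraph{Thompson sampling.} This algorithm draws $g^t$ from the posterior law of $g^*$, so each $g^t$ has marginal law $\gp(0,\kappa)$. By the first claim of Lemma \ref{lem:cells}, all its queries lie in $\mathbb B$ with probability at least $1-1/T$. Modify it to evaluate $0$ from the first time that it would leave $\mathbb B$. The modified algorithm is $C\log T$-conforming. By \eqref{eq:quad} and Cauchy--Schwarz, its expected regret exceeds that of Thompson sampling by at most $C\sqrt T$. Since $(2a+4)/(4a+3)>1/2$, the stated bound follows. \qed

\end{document}
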